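# A Zero–One Law for Delayed Feedback on Input-Constrained Binary Erasure Channels with an Idle Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the erasure channel with erasure probability $0<\epsilon<1$, a constrained input, and feedback that arrives $\nu$ steps late. The constraint is given by finitely many forbidden words. It is assumed to be irreducible and to leave one "idle" symbol always allowed, and strictly feasible budgets on sliding-window averages may be added. When $\nu$ is at least the window length, we prove that feedback leaves the capacity unchanged if and only if an optimal stationary input has full support and produces a Markov output of order $\nu-1$. For binary inputs this gives a zero–one law: either an i.i.d. input is optimal and even instantaneous feedback is useless, or feedback strictly increases the capacity at every finite delay. The second alternative holds for every nontrivial $(d,\infty)$ and $(0,k)$ runlength constraint. For the $(1,\infty)$ constraint we also find the first two terms of the capacity as $\epsilon\to1$, both for fixed delays and for delays of order $(1-\epsilon)^{-1/3}$ or larger.

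## I. Introduction

Feedback does not increase the capacity of a discrete memoryless channel. Shannon proved this in 1956 [1] and added, without proof, that the same holds for channels with memory whose state the transmitter can compute. The simplest such channels are memoryless channels with a constrained input. The standard example from recording [2] is the $(d,k)$-runlength limited (RLL) constraint, in which successive ones are separated by between $d$ and $k$ zeros.

Sabag, Permuter and Kashyap [3] found the feedback capacity of the binary erasure channel (BEC) under the $(1,\infty)$-RLL constraint. They closed by proposing to delay the feedback, so that at time $t$ the encoder sees only $Y^{t-\nu}$. Their aims were to test Shannon's claim and to approach the non-feedback capacity $C$, which is still unknown. The delayed-feedback capacities form a chain
$$C_1\ge C_2\ge C_3\ge\dots\ge C,$$
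and the basic question is whether the chain reaches $C$. If it did, Shannon's claim would be correct up to a finite delay, and $C$ would be the value of a dynamic program (DP) with a finite-dimensional state.

Most later work concerns $C_1$. It was computed for the BEC under the $(0,k)$ and $(d,\infty)$ constraints in [4] and [5]. Counterexamples to Shannon's claim with $\nu=1$ were given for an energy harvesting channel [6], and for the $(1,\infty)$-constrained erasure and symmetric channels at low noise [7], [8]. Thangaraj's dual bounds [9], studied further in [10], exhibit the gap for the $(1,\infty)$ and $(2,\infty)$ BEC over a wide range of $\epsilon$ [5], [9]. The closest work on delay is that of Huleihel, Sabag, Permuter and Kostina [11], who gave computable bounds for each fixed $\nu$ and solved the trapdoor channel for $\nu=2$. We know of no earlier proof that $C_\nu>C$ for an RLL-constrained erasure channel at any $\nu\ge2$.

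We answer the question for irreducible finite-window constraints that have an idle symbol, with optional strictly feasible average budgets. For binary inputs, the chain is either constant or never reaches $C$, and a linear program tells which. In particular, for the nontrivial $(d,\infty)$ and $(0,k)$ constraints, Shannon's claim fails at every $\epsilon\in(0,1)$ and every finite delay. The $(d,k)$ constraints with $d\ge1$ and $k<\infty$ have no idle symbol. We cover them only in their weak form, where violations are allowed at a positive frequency, however small.

We use the DP approach to feedback capacity [12], [13], [3], with the state enlarged to absorb the delay as in [12], [11]. We do not solve this DP. The new step is to compare an optimal input with one that forgets its past and restarts. The comparison shows that, if delayed feedback is useless, old symbols carry no further information about new outputs. For binary inputs, a factorization argument then forces independence.

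Section II defines the model and Section III states the results. Section IV sets up the DP, and Section V proves the criterion for general alphabets. Section VI treats binary inputs, and Section VII treats the $(1,\infty)$ constraint at high erasure probability. Section VIII concludes.

## II. Notation and Problem Definition

Logarithms are natural, and $H_b$ is the binary entropy function. We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. Inequalities between vectors are coordinatewise.

The input alphabet $\mathcal X$ is finite and contains $0$. The erasure indicators $\theta_t$ are i.i.d. $\mathrm{Ber}(\epsilon)$ with $0<\epsilon<1$, and $\delta=1-\epsilon$. The output is $Y_t=\,?$ if $\theta_t=1$, and $Y_t=X_t$ otherwise.

A constraint with window length $M\ge2$ has two parts, either of which may be absent. The first is a list $\mathcal F$ of forbidden words, of lengths between $2$ and $M$. A word or sequence that contains none of them is *admissible*. The second is a vector-valued cost $c$ on $\mathcal X^M$ with a budget $\beta$. We write $c_t=c(X_t^{t+M-1})$. Throughout, we assume the following.

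- **(A1) Idle symbol.** No forbidden word ends in $0$.
- **(A2) Irreducibility.** For all admissible words $u,v$, some word $uwv$ is admissible.
- **(A3) Strict feasibility.** If a cost is present, some admissible stationary process has $\mathbb E c_1<\beta$.

For each admissible word $v$ of length at most $M-1$, choose $w$ such that $0^Mwv$ is admissible. Pad the words $0^Mw$ on the left with zeros to a common length $g$, and call the result the *bridge* $b(v)$. For a longer admissible $v$, use the bridge of its first $M-1$ symbols. By (A1), $u\,b(v)\,v$ is admissible for every admissible $u$. Note that the bridge does not depend on $u$.

**Definition 1.** A code of length $n$ and delay $\nu\in\{1,2,\dots,\infty\}$ has a uniform message $m$, encoding maps $X_t=f_t(m,Y^{t-\nu})$ that always produce an admissible word, and a decoder that observes $Y^n$. A pair $(R,b)$ is *achievable* if there are codes, one for each $n$, with vanishing error probability, rates whose lower limit is at least $R$, and $\limsup_n\frac1n\sum_t\mathbb Ec_t\le b$. The capacity $C_\nu$ is the supremum of the rates $R$ for which $(R,\beta)$ is achievable. We write $C=C_\infty$.

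A stationary input process $\mu$, used without feedback, is *feasible* if it is admissible and $\mathbb Ec_1\le\beta$. Its information rate is
$$I(\mu)=\delta H(X_1\mid Y_{-\infty}^0).$$
It is *optimal* if it is feasible and $I(\mu)=C$. It has *full support* if every admissible word has positive probability.

For $L\ge M$, let $\mathcal U_L$ be the polytope of laws of an admissible word $X^L$ such that $X^{L-1}$ and $X_2^L$ have the same law and $\mathbb Ec_1\le\beta$. Each such law extends to a feasible Markov process of order $L-1$. For codes that meet the budget, every limit point of the time-averaged law of $X_t^{t+L-1}$ lies in $\mathcal U_L$.

## III. Main Results

For binary inputs, let $p^*$ be the value closest to $1/2$ that $\Pr(X_1=1)$ takes on feasible processes. It is found by linear programming over $\mathcal U_M$ and does not depend on $\epsilon$.

**Theorem 1 (Zero–one law).** *Let $\mathcal X=\{0,1\}$ and $0<\epsilon<1$, and assume (A1)–(A3).*

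1. *If the i.i.d. $\mathrm{Ber}(p^*)$ process is feasible, then $C_\nu=C=\delta H_b(p^*)$ for every $\nu\ge1$.*
2. *Otherwise, $C_\nu>C$ for every finite $\nu$.*

**Corollary 1.** *In the setting of Theorem 1, $C_\nu>C$ for every finite $\nu$ in each of the following cases.*

1. *At least one word is forbidden.*
2. *The i.i.d. $\mathrm{Ber}(1/2)$ process is not feasible, and some two stationary processes have the same mean cost but different densities of ones.*

Case 1 includes the $(d,\infty)$ constraints with $d\ge1$. After exchanging the two symbols, it includes the $(0,k)$ constraints with $1\le k<\infty$.

Case 2 includes the weak, or semiconstrained [14], form of every $(d,k)$ constraint with $d<k$. Here $c$ counts violations, and $\beta$ lies strictly between zero and their frequency under fair coin flips. The periodic sequences $(0^d1)^\infty$ and $(0^{d+1}1)^\infty$ supply the two processes.

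Theorem 1 follows from a criterion that holds for every finite alphabet.

**Theorem 2.** *Let $0<\epsilon<1$, assume (A1)–(A3), and let $M\le\nu<\infty$. Then $C_\nu=C$ if and only if some optimal input has full support and an output process that is Markov of order $\nu-1$. In that case every optimal input has both properties.*

These theorems do not give the size of the gain. The next one does so for the channel of [3] when erasures are frequent. Let $\varphi(p)=\ln2-H_b(\min\{p,1/2\})$ for $p\ge0$, and define
$$\Phi(\tau)=\min_{a\ge0}\left\{\frac{a^2}{2}+\int_0^\tau\varphi(as)\,ds\right\},\qquad \kappa=\frac{\ln 2}{2}-\frac14,\qquad \tau^*=\frac1{2\kappa^{1/3}}\approx1.09. \tag{1}$$

**Theorem 3.** *Consider the $(1,\infty)$-RLL input-constrained BEC as $\delta\to0$.*

1. *For fixed finite $\nu$,*
$$C_\nu=\delta\ln2-\left(\nu-\tfrac12\right)\delta^2\ln2+o(\delta^2).$$
2. *If $\nu\delta^{1/3}\to\tau\in(0,\infty]$, where $\nu=\infty$ is allowed, then*
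$$C_\nu=\delta\ln2-\Phi(\tau)\,\delta^{5/3}+o(\delta^{5/3}).$$

*Moreover, $\Phi(\tau)=\frac32\kappa^{2/3}$ for $\tau\ge\tau^*$, and $\Phi(\tau)$ is strictly smaller for $\tau<\tau^*$.*

Thus $\tau^*\delta^{-1/3}$ is a critical delay. For $\tau<\tau^*$, feedback recovers a constant fraction of the rate lost to the constraint. For $\tau\ge\tau^*$ the gain is of smaller order, although it remains positive at every finite delay.

## IV. Delayed Feedback and Dynamic Programming

### A. Strategies and achievable rates

A *strategy* with delay $\nu$ is a rule $X_t=f_t(U,\theta^{t-\nu})$ that always produces an admissible word, where the seed $U$ is independent of the erasures. Every code is a strategy with $U=m$. For a strategy of length $n$, let $\Gamma_n$ be its total expected cost, and put
$$H_n=H(Y^n\mid\theta^n)=I(U;Y^n)=\delta\sum_{t=1}^nH(X_t\mid Y^{t-1}). \tag{2}$$
For a stationary input without feedback the summands are nonincreasing, so $I(\mu)=\inf_nH_n/n$.

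The following standard facts are proved in Appendix A.

**Lemma 1.**

1. *Codes that achieve $(R,b)$ satisfy $R\le\liminf_n H_n/n$.*
2. *For $M-1\le\nu\le\infty$, the achievable pairs form a closed convex set. For every strategy, this set contains $\left(\frac{H_n}{n+g},\frac{\Gamma_n+\gamma}{n+g}\right)$, where $\gamma$ depends only on the constraint.*
3. *$C$ is the maximum of $I(\mu)$ over feasible $\mu$, and the maximum is attained.*

### B. Formulation as a DP

*From here through Section V-B, we fix a finite $\nu\ge M$, put $N=\nu-1$, assume $C_\nu=C$, and fix an optimal input $\mu$.*

As a function of the budget, $C_\nu$ is concave and nondecreasing, and by (A3) it is finite near $\beta$. Let $\lambda\ge0$ be a supergradient at $\beta$, and put $\rho=C_\nu-\lambda\cdot\beta$. If there is no cost, omit the terms in $\lambda$. Every achievable pair satisfies $R-\lambda\cdot b\le\rho$. By Lemma 1, uniformly over strategies,
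$$H_n-\lambda\cdot\Gamma_n\le n\rho+O(1). \tag{3}$$
Since $C_\nu=C$, we also have
$$I(\mu)-\lambda\cdot\mathbb E_\mu c_1\ge\rho. \tag{4}$$

When $Y_t$ first becomes available, the encoder has already chosen $X_{t+1}^{t+N}$. The DP *state* is therefore a law $z$ on admissible words of length $N$. An *action* at $z$ is a law $u$ of an admissible word $X^{N+1}$ with $X^N\sim z$. The *reward* is
$$r(u)=\delta H(X_1)-\lambda\cdot\mathbb Ec_1 .$$
On output $Y_1=y$, the next state is the conditional law $u_y$ of $X_2^{N+1}$.

A *source* is the law $P$ of an admissible sequence $X_1,X_2,\dots$ sent without feedback. It need not be stationary. Its initial state $z_P$ is the law of $X^N$.

For each state $z$ we define the *restart source* $Q^z$. It sends $X^N\sim z$ followed by $b(X')X'$, where $X'$ is an independent one-sided sample of $\mu$. The symbols after time $N$ are independent of $X^N$, and their law does not depend on $z$. This is the essential use of the idle symbol. Under $Q^z$ we have $H_n\ge(n-N-g)I(\mu)$, so (4) gives, uniformly in $z$,
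$$H_n-\lambda\cdot\sum_{t=1}^n\mathbb Ec_t\ge n\rho-O(1). \tag{5}$$

**Lemma 2.** *There is a bounded continuous function $h$ on states with two properties. For every action $u$ at $z$,*
$$r(u)+\mathbb E\,h(u_{Y_1})\le\rho+h(z). \tag{6}$$
*For every finite mixture $z=\sum_a\pi_az_a$, with $A\sim\pi$ and $X^N\sim z_A$,*
$$0\le h(z)-\sum_a\pi_ah(z_a)\le I(A;X^N). \tag{7}$$

The proof is in Appendix B. Inequality (6) is one half of the Bellman equation. Inequality (7) says that $h$ is concave, but no more so than entropy.

### C. Tight sources

For a source $P$, let $Z_K$ be the conditional law of $X_{K+1}^{K+N}$ given $Y^K$, and define
$$J_K(P)=H_K-\lambda\cdot\sum_{t=1}^K\mathbb Ec_t+\mathbb Eh(Z_K)-K\rho .$$
This depends only on the law of $X^{K+N}$. The difference $J_K(P)-J_{K+1}(P)$ is the expected slack in (6) when $u$ is the law of $X_{K+1}^{K+N+1}$ given $Y^K$. Hence
$$J_K(P)\le J_0(P)=h(z_P). \tag{8}$$

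Call $P$ *tight* if equality holds for every $K$, that is, if all these slacks vanish. If $P$ is tight, then so is the law of $X_{s+1}^\infty$ given any output word $y^s$ of positive probability.

For a finite mixture $P=\sum_a\pi_aP_a$ with label $A$, we have
$$I(A;Y^K)\ \le\ J_K(P)-\sum_a\pi_aJ_K(P_a)\ \le\ I(A;Y^K,X_{K+1}^{K+N}). \tag{9}$$
Indeed, the terms $H_K$ contribute $I(A;Y^K)$ and the costs cancel. By (7), the terminal terms contribute between $0$ and $I(A;X_{K+1}^{K+N}\mid Y^K)$.

**Lemma 3.** *For almost every $y_{-\infty}^0$, the law of $X_1^\infty$ under $\mu$ given $Y_{-\infty}^0=y_{-\infty}^0$ is tight.*

*Proof.* Consider the slack in (6) when $u$ is the law of $X_{t+1}^{t+N+1}$ given $Y_{-\infty}^t$. By stationarity, the two terms in $h$ have the same mean. The mean slack is therefore $\rho-I(\mu)+\lambda\cdot\mathbb E_\mu c_1$, which is at most zero by (4). The slack is nonnegative, so it vanishes almost surely for every $t$. ∎

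For sources $Q$ and $P$, let $D_K(Q\|P)$ be the divergence between their laws of $Y^K$. Let $\tilde D_K(Q\|P)$ be the divergence between their laws of $(Y^K,X_{K+1}^{K+N})$. The next lemma is a DP version of the Pythagorean identity for entropy maximizers [15].

**Lemma 4.** *Let $P$ be tight, and let $Q$ be a source with $z_Q=z_P=z$. Then every initial word of positive $Q$-probability has positive $P$-probability, and for every $K$,*
$$J_K(Q)+D_K(Q\|P)\ \le\ h(z)\ \le\ J_K(Q)+\tilde D_K(Q\|P). \tag{10}$$

*Proof.* We use the fact that the information about a mixture label is the average divergence of the components from the mixture.

Let $P_\alpha=(1-\alpha)P+\alpha Q$. By (8) and the left side of (9),
$$h(z)\ge J_K(P_\alpha)\ge(1-\alpha)h(z)+\alpha J_K(Q)+\alpha D_K(Q\|P_\alpha).$$
Rearranging and letting $\alpha\downarrow0$ proves the left side of (10). In particular, $D_K(Q\|P)<\infty$ for every $K$. The pattern with no erasures has positive probability, so the claim about supports follows.

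By that claim, for small $\alpha>0$, the measure $P'=(P-\alpha Q)/(1-\alpha)$ is a probability law on admissible words of length $K+N$. Extend it by zeros to a source. Its initial state is $z$. Applying (8) and the right side of (9) to $P=(1-\alpha)P'+\alpha Q$ gives
$$h(z)\le(1-\alpha)h(z)+\alpha J_K(Q)+\alpha\tilde D_K(Q\|P)+(1-\alpha)\tilde D_K(P'\|P).$$
The last divergence is $O(\alpha^2)$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ proves the right side of (10). ∎

## V. Solution for a General Alphabet

### A. The restart argument

Let $P$ be tight and $Q=Q^{z_P}$. By (5), $J_K(Q)$ is bounded below. By (10), the nondecreasing sequence $D_K(Q\|P)$ is therefore bounded.

The increment $D_{K+N}-D_K$ is an average of conditional divergences over the erasure patterns $\theta_{K+1}^{K+N}$. The pattern with no erasures contributes $\delta^N(\tilde D_K-D_K)$. Consequently,
$$\sup_KD_K(Q\|P)<\infty,\qquad \tilde D_K(Q\|P)-D_K(Q\|P)\to0 . \tag{11}$$

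**Lemma 5.** *Suppose that $P=\sum_a\pi_aP_a$, and that $P$ and all the $P_a$ are tight. Then $I(A;Y^K)=I(A;Y^N)$ for every $K\ge N$.*

*Proof.* Let $z$ and $z_a$ be the initial states, and put $G=h(z)-\sum_a\pi_ah(z_a)$. Tightness and (9) give $I_P(A;Y^K)\le G$ for every $K$. It remains to prove $G\le I_P(A;Y^N)$.

Let $Q=Q^z$ and $Q_a=Q^{z_a}$, so that $Q=\sum_a\pi_aQ_a$. For $K\ge N$,
$$\begin{aligned}
G&\overset{(a)}\le J_K(Q)+\tilde D_K(Q\|P)-\sum_a\pi_a\big[J_K(Q_a)+D_K(Q_a\|P_a)\big]\\
&\overset{(b)}\le I_Q(A;Y^K,X_{K+1}^{K+N})+\tilde D_K(Q\|P)-D_K(Q\|P)\\
&\overset{(c)}= I_P(A;Y^N)+\tilde D_K(Q\|P)-D_K(Q\|P).
\end{aligned}$$
Step $(a)$ uses the right side of (10) for $P$ and the left side for each $P_a$. Step $(b)$ uses (9) and the joint convexity of divergence. Step $(c)$ holds because, under $Q$, everything after time $N$ is independent of $(A,Y^N)$, and this pair has the same law as under $P$. Now let $K\to\infty$ and use (11). ∎

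### B. Proof of Theorem 2: necessity

Let $P$ be one of the tight sources given by Lemma 3.

*Full support.* Let $v$ be an admissible word. Apply Lemma 4 to the source that sends $X^N\sim z_P$ followed by $b(v)\,v\,00\cdots$. It shows that, under $P$, the word $v$ begins at time $N+g+1$ with positive probability. Averaging over $y_{-\infty}^0$ gives $\mu(v)>0$.

*The output of $P$ is Markov.* Fix $s\ge1$ and a word $y^{s-1}$ of positive probability. For each possible $a\in\mathcal X$, the law of $X_{s+1}^\infty$ given $(y^{s-1},a)$ is tight. So is its law given $(y^{s-1},?)$. An erasure reveals nothing, so the latter law is the mixture of the former laws, with label $A=X_s$. Lemma 5 and the chain rule give
$$I_P(X_s;Y_t\mid Y^{s-1},Y_{s+1}^{t-1})=0\qquad\text{for all }t>s+N .$$
Thus $P(y_t\mid y^{t-1})$ is unchanged when a symbol $y_s$ with $s<t-N$ is replaced by an erasure. Replacing these symbols one at a time yields
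$$P(y_t\mid y^{t-1})=P(y_t\mid y_{t-N}^{t-1}). \tag{12}$$

*The output of $\mu$ is Markov.* Let $Q=Q^{z_P}$ and $j=t-N-g-1\ge N$. Then
$$\begin{aligned}
D_t(Q\|P)-D_{t-1}(Q\|P)&\overset{(a)}\ge H_Q(Y_t\mid Y_{t-N}^{t-1})-H_Q(Y_t\mid Y^{t-1})\\
&\overset{(b)}\ge H_\mu(Y_0\mid Y_{-N}^{-1})-H_\mu(Y_0\mid Y_{-j}^{-1}).
\end{aligned}$$
Step $(a)$ follows from (12), since cross-entropy is at least entropy. Step $(b)$ holds because $Q$ follows $\mu$ after time $N+g$.

By (11), the left side tends to zero. Hence $H_\mu(Y_0\mid Y_{-N}^{-1})=H_\mu(Y_0\mid Y_{-\infty}^{-1})$, and the output is Markov of order $N=\nu-1$. The optimal input $\mu$ was arbitrary. ∎

### C. Proof of Theorem 2: sufficiency

We now drop the assumption $C_\nu=C$. Let $\mu$ be an optimal input with full support whose output is Markov of some order $N\ge0$. For an admissible word $x^{N+1}$, define
$$\psi(x^{N+1})=-\delta\sum_{y^N}p(y^N\mid x^N)\,\ln\mu(X_{N+1}=x_{N+1}\mid Y^N=y^N),$$
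where $p$ is the channel law. Full support makes $\psi$ finite. Put $L=\max\{N+1,M\}$.

**Lemma 6.** *Every $u\in\mathcal U_L$ satisfies $\mathbb E_u\psi(X^{N+1})\le C$.*

*Proof.* Let $u_0$ be the law of $X^L$ under $\mu$. The Markov property of the output gives $\mathbb E_{u_0}\psi=I(\mu)=C$. Applied to outputs with no erasures, it also shows that $\mu$ itself is Markov of order $N$.

Let $\mu_\alpha$ be the feasible Markov extension of $u_\alpha=(1-\alpha)u_0+\alpha u$. The divergence rate between the outputs of $\mu_\alpha$ and $\mu$ equals $\mathbb E_{u_\alpha}\psi-I(\mu_\alpha)$. By data processing, it is at most the divergence rate between the inputs. That rate is at most $D(u_\alpha\|u_0)$, which is $O(\alpha^2)$ by full support. Therefore
$$C\ge I(\mu_\alpha)\ge C+\alpha(\mathbb E_u\psi-C)-O(\alpha^2).$$
Letting $\alpha\downarrow0$ proves the lemma. ∎

Now consider codes with delay $\nu=N+1$. The word $X_{t-N}^t$ is a function of $m$ and $\theta^{t-N-1}$, so it is independent of $\theta_{t-N}^{t-1}$. Hence
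$$\delta H(X_t\mid Y^{t-1})\le\delta H(X_t\mid Y_{t-N}^{t-1})\le\mathbb E\,\psi(X_{t-N}^t). \tag{13}$$
Average over $t$ and pass to a limit point in $\mathcal U_L$. Lemmas 1 and 6 give $C_\nu\le C$. The reverse inequality is trivial, so Theorem 2 is proved. ∎

## VI. The Binary Erasure Channel

### A. Markov outputs come only from i.i.d. inputs

A receiver can know three things about a bit: that it is $0$, that it is $1$, or nothing. Three values also determine a quadratic form in two variables, and the next lemma combines these two facts. Its last step is a known factorization criterion for multilinear polynomials [16].

**Lemma 7.** *Let $X_1,\dots,X_n$ be binary and $s\ne t$. Suppose that $X_s$ and $X_t$ are conditionally independent given $(X_i)_{i\in B}$, for every set $B$ of other indices. Then the variables split into two independent groups, one containing $X_s$ and the other $X_t$.*

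*Proof.* Introduce indeterminates $(\xi_{i,0},\xi_{i,1})$ for $i\ne s,t$, and put
$$F_{ab}=\sum_{x:\,x_s=a,\ x_t=b}\Pr(X^n=x)\prod_{i\ne s,t}\xi_{i,x_i},\qquad \Delta=F_{00}F_{11}-F_{01}F_{10}.$$
Substituting $(1,0)$, $(0,1)$ or $(1,1)$ for the $i$th pair amounts to requiring $X_i=0$, requiring $X_i=1$, or ignoring $X_i$. By hypothesis, $\Delta$ vanishes under every combination of these substitutions.

Now $\Delta$ is a quadratic form in each pair, and a quadratic form that vanishes at these three points is zero. Applying this to one pair at a time gives $\Delta\equiv0$.

Set $\xi_{i,0}=1$ and $\xi_{i,1}=\xi_i$. The matrix $(F_{ab})$ has rank one over a unique factorization domain, so $F_{ab}=f_af'_b$ for some polynomials $f_a,f'_b$. Thus
$$\mathbb E\prod_{i=1}^n\xi_i^{X_i}=(f_0+f_1\xi_s)(f_0'+f_1'\xi_t).$$
The left side has degree at most one in each variable, so the two factors have no variable in common. This factorization of the generating polynomial is the required independence. ∎

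**Lemma 8.** *If the BEC output of a stationary binary process is Markov of some finite order $N$, then the process is i.i.d.*

*Proof.* Let $1\le s<t\le n$ with $t-s>N$. By the Markov property, $Y_s$ and $Y_t$ are conditionally independent given the other outputs in $Y^n$. Every erasure pattern has positive probability, so the hypothesis of Lemma 7 holds.

Fix $1\le a<b\le j$. Apply Lemma 7 with $s=a$, $t=a+(N+1)(b-a)$ and $n=t+j$. The resulting split separates two consecutive terms of the progression from $s$ to $t$ with step $b-a$. Restrict the split to the corresponding translate of $\{1,\dots,j\}$. By stationarity, $X^j$ splits into two independent groups that separate $X_a$ from $X_b$.

Intersecting a partition into mutually independent groups with such a split again gives mutually independent groups. Doing this for all pairs $a<b$ shows that $X_1,\dots,X_j$ are independent. ∎

### B. Proofs of Theorem 1 and Corollary 1

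*Proof of Theorem 1.* By (2) and concavity, $H_n/n\le\delta H_b(\bar p)$ for any code, where $\bar p$ is its mean density of ones. For codes that meet the budget, every limit point of $\bar p$ is the density of a feasible process. Hence $C_1\le\delta H_b(p^*)$. If the $\mathrm{Ber}(p^*)$ process is feasible, it attains this rate without feedback. This proves part 1.

For part 2, suppose that $C_\nu=C$ for some finite $\nu$. By monotonicity we may take $\nu\ge M$. By Theorem 2 and Lemma 8, an optimal input is i.i.d. $\mathrm{Ber}(p)$, and full support gives $0<p<1$. Its output is Markov of order zero. Lemma 6 with $N=0$ now says that every feasible density $p'$ satisfies
$$(p'-p)\ln\frac{1-p}{p}\le0 .$$
Therefore $p=p^*$, and the $\mathrm{Ber}(p^*)$ process is feasible. ∎

*Proof of Corollary 1.* Suppose that $C_\nu=C$. We have just seen that $\mathrm{Ber}(p^*)$ is feasible with $0<p^*<1$. This process produces every word, so no word is forbidden. This rules out case 1.

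In case 2 we have $p^*\ne1/2$. The law of $X^M$ under $\mathrm{Ber}(p^*)$ is strictly positive. We may therefore add to it a small multiple, of either sign, of the difference between the laws of $X^M$ under the two given processes. The result stays in $\mathcal U_M$, and one sign moves the density closer to $1/2$. This contradicts the definition of $p^*$. ∎

### C. Consequences and limits

In the first two remarks the input is binary, there is no cost, and some word is forbidden.

*The chain has infinitely many strict drops.* Cut a code with delay $\nu$ into blocks of length $\nu$. The inputs in each block are independent of that block's erasures. Subadditivity and Lemma 1 then give $C_\nu\le(1+g/\nu)C$. So $C_\nu$ converges to $C$ without reaching it.

*No dual bound of finite memory is exact.* The bounds of [9] use a test kernel $q(y_{j+1}\mid y^j)$. They equal the largest long-run average, over admissible inputs, of $\mathbb E[-\ln q(Y_t\mid Y_{t-j}^{t-1})]-H_b(\epsilon)$. The argument for (13) shows that this quantity also bounds $C_{j+1}$. It is therefore strictly larger than $C$, for every $j$, every $q$ and every $0<\epsilon<1$.

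*The zero–one law fails for four letters.* Let $X_t=(a_t,b_t)\in\{0,1\}^2$, and forbid $b_t=a_{t+1}=1$. For $\nu\ge2$, the pair $(b_t,a_{t+1})$ is independent of $(\theta_t,\theta_{t+1})$. Subadditivity over these pairs gives
$$C_2\le\max\{\delta^2H(b,a)+\epsilon\delta H(b)+\epsilon\delta H(a)\},$$
where the maximum is over laws on $\{00,01,10\}$. Independent pairs attain this rate without feedback. The maximizer is unique, symmetric and strictly positive, so $\Pr(a=1)=\Pr(b=1)<1/2$. With $\nu=1$, the encoder can instead make $a_{t+1}$ a fair bit whenever $X_t$ was erased. This increases the last term and leaves the others unchanged. Hence $C_1>C_2=C$.

*Assumption (A1) cannot simply be deleted.* Consider the finite-type constraint formed by concatenations of the words $11000$ and $11010$. It has one free bit in every five positions, so its capacity is $\frac{\delta}{5}\ln2$ with or without feedback. Yet no i.i.d. input satisfies it.

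## VII. The $(1,\infty)$-RLL Constraint at High Erasure Probability

This section proves Theorem 3. Define the loss at time $t$ by $\ell_t=\ln2-H(X_t\mid Y^{t-1})$, so that $H_n=\delta\sum_t(\ln2-\ell_t)$.

The function $\varphi$ is convex, nonincreasing and bounded, and $\int_0^{1/2}\varphi=\kappa$. Hence $\Phi$ is Lipschitz, and the expression minimized in (1) is convex in $a$. For $a\ge1/(2\tau)$, that expression equals $a^2/2+\kappa/a$, whose minimum $\frac32\kappa^{2/3}$ is attained at $a=\kappa^{1/3}$. This gives $\Phi(\tau)$ for $\tau>\tau^*$, and for $\tau=\tau^*$ by continuity. For $\tau<\tau^*$, the same $a$ gives a strictly smaller value.

### A. Coding schemes

*Fixed delay.* Transmit in cycles. A cycle starts with a fresh message bit and then alternates. It stops $\nu-1$ symbols after its first unerased symbol, and a $0$ is appended if its last symbol is $1$. Each cycle delivers one bit and has mean length $1/\delta+\nu-1/2$. Therefore
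$$C_\nu\ge\frac{\ln2}{1/\delta+\nu-1/2}, \tag{14}$$
which is the lower bound in part 1. For $\nu=1$ this is the scheme of [3] with parameter $1/2$.

*Large delay.* Fix $a>0$, and put $B=\lceil\delta^{-1/3}/(2a)\rceil$ and $T=\lceil\delta^{-3/4}\rceil$. Divide the integers into blocks of length $B$, with a uniform random offset $V$. In each block, let $S_t$ alternate, starting from an independent fair bit. The *base process* is $X_t=S_t(1-S_{t-1})$.

The base process is admissible, and it differs from $S_t$ only at the first position of a block. Given $V$, the probability that $X_t=1$ is $1/4$ at these positions and $1/2$ elsewhere.

Transmit in frames, each consisting of a $0$ followed by an independent copy of the base process. A frame ends after $T$ base symbols, or $\nu-1$ symbols after its first unerased base symbol, whichever comes first. This is a strategy with delay $\nu$.

The leading zeros occupy an asymptotic fraction at most $\delta+1/T=o(\delta^{2/3})$ of the time. For any other time $t$, condition on $\theta^{t-1}$, and let $E$ be the set of earlier unerased base positions in the current frame. The conditional loss is $\ln2-H(X_t\mid X_E)$, computed for the base process. Call a position *near* if it is within distance $B$ of $t$. There are four cases.

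1. *$E$ is empty.* The loss is $\ln2-H_b(\frac12-\frac1{4B})=(a^2/2+o(1))\,\delta^{2/3}$.

2. *$E=\{t-j\}$ with $j\le B$.* This requires $j<\nu$, and it has probability at most $\delta$ for each $j$. We have $H(S_t\mid S_{t-j})=H_b(\frac j{2B})$, and $X_i\ne S_i$ has probability $\frac1{4B}$. The loss is thus $\varphi(\frac j{2B})+o(1)$, uniformly in $j$. The total contribution is at most $\big(\int_0^\tau\varphi(as)\,ds+o(1)\big)\delta^{2/3}$.

3. *$|E|\ge2$ and $E$ contains a near position.* This has probability at most $(B\delta)(T\delta)=o(\delta^{2/3})$.

4. *$E$ is nonempty and contains no near position.* Then $X_t$ and $X_E$ are independent given $V$. The subcase $|E|=1$ has probability at most $T\delta$. In it, the posterior probability that $t$ starts a block is at most $3/B$, so the loss is $O(B^{-2})$. The subcase $|E|\ge2$ has probability at most $(T\delta)^2$, and its loss is at most $\ln2-H(X_t\mid V)=O(1/B)$. Both contributions are $o(\delta^{2/3})$.

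Adding these terms, applying Lemma 1 and minimizing over $a$ gives the lower bound in part 2.

### B. Converse

Take codes that achieve $C_\nu$. Put $p_t=\Pr(X_t=1)$ and
$$\eta_t=\Pr(X_{t-1}=X_t=0)=1-p_{t-1}-p_t.$$
Along a subsequence of block lengths, the time average of $\eta_t$ tends to a limit $\eta$. The time average of $1-2p_t$ has the same limit.

Let $K\le\nu$ be a positive integer. The word $X_{t-K+1}^t$ is independent of $\theta_{t-K+1}^{t-1}$. Expand $\ell_t$ over these erasure patterns, and keep only the patterns with at most one unerased symbol. This gives
$$\ell_t\ge\epsilon^K\Big[\ln2-H_b(p_t)+\delta\sum_{j=1}^{K-1}\big(\ln2-H(X_t\mid X_{t-j})\big)\Big].$$
Pinsker's inequality gives $\ln2-H_b(p_t)\ge(1-2p_t)^2/2$. The word $X_{t-j}^t$ alternates unless it contains $00$. By Fano's inequality, the $j$th summand is therefore at least $\varphi(\eta_{t-j+1}+\dots+\eta_t)$. Averaging over $t$ and using convexity, we obtain
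$$\ln2-\frac{C_\nu}\delta\ \ge\ \epsilon^K\Big[\frac{\eta^2}2+\delta\sum_{j=1}^{K-1}\varphi(j\eta)\Big]. \tag{15}$$

*Large delay.* Take $K=\min\{\nu,\lceil\tau^*\delta^{-1/3}\rceil\}$ and write $\eta=a\delta^{1/3}$. The sum in (15) is at least $\int_0^K\varphi(s\eta)\,ds-\ln2$. The right side of (15) is therefore at least
$$\epsilon^K\big[\delta^{2/3}\Phi(K\delta^{1/3})-\delta\ln2\big]=(\Phi(\tau)-o(1))\,\delta^{2/3}.$$
This proves part 2.

*Fixed delay.* Take $K=\nu$. By (14) and (15), $\eta=O(\sqrt\delta)$. The $\nu-1$ patterns with one unerased symbol thus contribute at least $(\nu-1)\delta\ln2-o(\delta)$ to the average loss.

Consider also the event that $X_{t-\nu}$ is unerased and the next $\nu-1$ symbols are erased. It is disjoint from those patterns, has probability $\delta\epsilon^{\nu-1}$, and is independent of $X_{t-\nu}^{t-1}$. Let $x$ be the value of $X_{t-\nu}$ from which alternation leads to $X_{t-1}=1$. Put
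$$\pi_t=\Pr(X_{t-\nu}=x),\qquad e_t=\eta_{t-\nu+1}+\dots+\eta_{t-1}.$$
If $X_{t-\nu}=x$ and $X_t=1$, then $X_{t-\nu}^{t-1}$ contains $00$. So this event contributes at least $\delta\epsilon^{\nu-1}\pi_t\,\varphi(e_t/\pi_t)$ to $\ell_t$.

This expression is jointly convex in $(\pi_t,e_t)$, whose time averages tend to $(1\pm\eta)/2$ and $(\nu-1)\eta$. Its average is therefore at least $\frac12\delta\ln2-o(\delta)$. The total average loss is at least $(\nu-\frac12)\delta\ln2-o(\delta)$, which proves part 1. ∎

## VIII. Conclusions

For binary erasure channels whose constraints satisfy (A1)–(A3), a finite delay never changes whether feedback is useful. In particular, for the $(1,\infty)$-RLL channel, the delayed-feedback bounds proposed in [3] converge to the non-feedback capacity, and none of them equals it for any $0<\epsilon<1$.

We have not determined $C$ at a fixed $\epsilon$, nor the rate at which $C_\nu-C$ decays there. We have also not shown that $C_\nu>C_{\nu+1}$ for every $\nu$ and $\epsilon$, although Theorem 3 gives this for the $(1,\infty)$ constraint at each fixed $\nu$ when $\epsilon$ is close enough to $1$. The hard $(d,k)$ constraints with $d\ge1$ and $k<\infty$ need a further idea, because a restart under those constraints reveals something about the symbols before it.

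## Appendix A: Proof of Lemma 1

Part 1 is Fano's inequality combined with (2).

For part 2, closedness follows from a diagonal argument. When $\nu\ge M-1$, the first $M-1$ symbols of a strategy depend only on its seed, so its bridge can be sent in advance. Codes can therefore be concatenated, and time sharing gives convexity.

Given a strategy of length $n$, treat its finitely many deterministic realizations as the input letters of a memoryless channel with output $Y^n$. The strategy is an input law for this channel, with mutual information $H_n$. By the channel coding theorem [17], this rate is achieved by codewords whose compositions approach that law. Insert a bridge before each letter, and ignore its outputs. Each letter then takes $n+g$ channel uses and incurs a bounded extra cost, which gives the stated pair.

For part 3, applying part 2 to long segments of a feasible $\mu$ gives $I(\mu)\le C$. Conversely, take non-feedback codes that achieve $(C,\beta)$. Concatenate independent uniform codewords of the $n$th code, with bridges, and apply a uniform random shift. The result is an admissible stationary process $\mu_n$ with $I(\mu_n)\ge H_n/(n+g)$, and $\limsup_n\mathbb E_{\mu_n}c_1\le\beta$.

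Any weak limit point $\mu$ of these processes is feasible. The function $I$ is an infimum of continuous functions, so it is upper semicontinuous. Hence $I(\mu)\ge C$. ∎

## Appendix B: Proof of Lemma 2

Define
$$V_n(z)=\sup\Big\{H_n-\lambda\cdot\sum_{t=1}^n\mathbb Ec_t\Big\}-n\rho,$$
where the supremum is over strategies of length $n+N$ with $X^N\sim z$. By (3) and (5), $V_n(z)$ is bounded uniformly in $n$ and $z$.

Let $u$ be an action at $z$, and draw $X^{N+1}\sim u$. The output $Y_1=y$ is available when $X_{N+2}$ is chosen. From then on, follow a nearly optimal strategy for $u_y$, with its seed conditioned to produce the symbols $X_2^{N+1}$ already sent. Given $Y_1=y$, that seed has its original law. The combined strategy is admissible because $M\le N+1$. Hence
$$r(u)+\mathbb E\,V_n(u_{Y_1})\le\rho+V_{n+1}(z). \tag{16}$$

Next we show that each $V_n$ satisfies (7). For the lower bound, draw $A$ and run a nearly optimal strategy for $z_A$. The cost is linear, and $H(Y^n\mid\theta^n)\ge H(Y^n\mid\theta^n,A)$.

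For the upper bound, take any strategy for $z$. Using fresh randomness, draw $A$ with $\Pr(A=a\mid X^N=x)=\pi_az_a(x)/z(x)$. Since $X^N$ is a function of $U$, the pair $(U,A)$ is independent of the erasures. Conditioning on $A=a$ therefore gives a strategy for $z_a$. Moreover,
$$H(Y^n\mid\theta^n)-H(Y^n\mid\theta^n,A)=I(A;Y^n\mid\theta^n)\le I(A;U)=I(A;X^N).$$

Finally, fix a Banach limit, that is, a positive, linear, shift-invariant extension of the limit to bounded sequences. Let $h(z)$ be the Banach limit of $(V_n(z))_n$. Inequalities (16) and (7) are linear and involve finitely many states, so $h$ satisfies (6) and (7).

If $z$ and $z'$ are at total variation distance $\alpha$, they share a mixture component of weight $1-\alpha$. Then (7) gives $|h(z)-h(z')|\le2\alpha\sup|h|+H_b(\alpha)$, so $h$ is continuous. ∎
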